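# A Short Proof of the Reach Subgame-Solving Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In imperfect-information games, changing a strategy in one subgame can change the opponent's best response everywhere else. Reach subgame solving, due to Brown and Sandholm, lets the opponent's value in a subgame rise by as much as she gave away on the path to it. Their main theorem bounds the resulting exploitability when many subgames are solved independently. We give a short proof of this theorem in its full generality. We turn the old best response into the new one by editing one decision at a time. Each edit costs the opponent the expected gift at that decision, and a final edit inside the subgame costs her at least the expected margin. The same argument gives their bound for estimated payoffs in a few more lines.

## 1 Introduction

Imperfect-information games describe interactions in which some of what happens is hidden from a player. In large games of this kind, one computes a coarse *blueprint* strategy in advance and refines it in the subgames that arise during play.

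With perfect information, better play in a subgame cannot hurt. With imperfect information it can, because a refinement may help against some of the opponent's private states and hurt against others, and she can steer toward the latter. *Reach subgame solving* [2] permits such a trade when she would have to make mistakes, called *gifts*, in order to profit from it. Its guarantee, Theorem 1 of [2], was proved by an induction that carries values, accumulated gifts and a weighted margin up the game tree together.

We replace that induction with one telescoping sum. The sum shows that the opponent loses at least the expected total of her gifts and her margin. The theorem follows because this total is nonnegative on every play. The complete proof is in Appendix A and uses no result from [2].

## 2 Coin Toss

The argument can be seen in the game Coin Toss from [2]. Player $P_1$ privately observes a fair coin. She may Sell, which is worth $\frac12$ to her on Heads and $-\frac12$ on Tails, or she may Play. After Play, $P_2$ guesses the coin or forfeits. A correct guess pays $P_1$ $-1$, and anything else pays her $1$.

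Suppose the blueprint guesses Heads, guesses Tails and forfeits with probabilities $\frac12,\frac14,\frac14$. Then Play is worth $0$ on Heads and $\frac12$ on Tails. The best response is to Sell on Heads and Play on Tails, and it earns $\frac12$. Now let $P_2$ refine his strategy to a uniform guess, so that Play is worth $0$ in both states.

To see what "always Play" earns against the refinement, start from the old best response and make two edits. First change Sell to Play on Heads, with $P_2$ still using the blueprint. This costs $P_1$ a gift of $\frac12$ on Heads. Then change $P_2$'s strategy. This costs her nothing on Heads and a margin of $\frac12$ on Tails. In each state the gift and the margin total $\frac12$, so she earns $\frac12-\frac12=0$. The general proof makes the same edits in the same order.

## 3 Notation and Background

We use the setting of [2], a finite two-player zero-sum extensive-form game with perfect recall. Let $u(\beta,\rho)$ be $P_1$'s expected payoff when she plays $\beta$ and $P_2$ plays $\rho$, and let $V(\rho)=\max_\beta u(\beta,\rho)$. The *exploitability* $\mathit{exp}(\rho)$ is $V(\rho)$ minus the value of the game to $P_1$. A best response to $\rho$ is denoted $BR(\rho)$.

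Every node belongs to an information set (infoset) of $P_1$, whether or not she acts there. The letters $I$ and $J$ always denote $P_1$ infosets. She remembers the infosets she has visited and the actions she has taken. Thus ancestry partially orders her infosets, no play meets an infoset twice, and all nodes of $I$ are preceded by the same $P_1$ moves. We write $J\cdot a\sqsubseteq I$ if taking $a$ at $J$ is one of those moves.

Let $\pi_1^\beta(I)$ be the product of the probabilities that $\beta$ gives to the moves preceding $I$. Let $\pi_{-1}^\rho(h)$ be the corresponding product for $P_2$ and chance on the path to node $h$, and put $\pi^\rho_{-1}(I)=\sum_{h\in I}\pi^\rho_{-1}(h)$. The profile $\langle\beta,\rho\rangle$ reaches $I$ with probability $\pi_1^\beta(I)\,\pi_{-1}^\rho(I)$.

The *value* of $I$ is $P_1$'s expected payoff when play starts at a node $h\in I$ drawn in proportion to $\pi^\rho_{-1}(h)$. When $I$ is reached with positive probability, this is her expected payoff conditional on reaching it. Infosets with $\pi^\rho_{-1}(I)=0$ have no value. They are omitted from minima and maxima and contribute zero to weighted terms.

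The *counterfactual best response value* $CBV^\rho(I)$ is the largest value $P_1$ can obtain at $I$ against $\rho$. Likewise, $CBV^\rho(I,a)$ is the largest she can obtain if she takes $a$ at $I$. A *counterfactual best response* $CBR(\rho)$ is the best response computed by backward induction, which attains these values at all infosets at once [3, 8]. The *gift* of a move is

$$g^\rho(J,a)=CBV^\rho(J)-CBV^\rho(J,a)\ \ge\ 0 .$$

A *subgame* $S$ is a set of nodes closed under taking descendants and under membership in either player's infosets. Its earliest nodes form $S_{top}$, which as in [2] is a union of $P_1$ infosets. A play that meets $S$ *enters* it at exactly one infoset $I\in S_{top}$ and never leaves.

## 4 Prior Approaches to Proving Safety

This section reviews the arguments on which we build.

### 4.1 Induction over Infosets

Burch, Johanson and Bowling [3] showed that exploitability does not increase if no counterfactual best response value at the top of the subgame increases. Moravčík et al. [8] introduced margins and Maxmargin solving, and showed that positive margins can yield a strict improvement. Brown and Sandholm [2] added gifts.

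The proof in [2] is the closest earlier work, and we know of no shorter published proof of its theorem. It defines sets of successor infosets and a three-term inductive hypothesis, checks three base cases, and pushes the hypothesis through a chain of inequalities. A second induction handles estimated payoffs. Our proof needs neither successor sets nor an inductive hypothesis.

### 4.2 Decomposing a Change of Strategy

Changing a strategy one step at a time and summing the differences is a standard device. It underlies the performance difference lemma [5] and the regret decompositions for extensive-form games [9, 4]; see in particular the proof of Lemma E.1 in [1]. Splitting the opponent's deviation into a part outside the subgame and a part inside it is also familiar. Li and Huang [7] use it to bound the effect of margins in multiplayer games. The passage to a pure best response is the usual argument of Kuhn [6].

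We claim none of these devices as new. Our contribution is to observe that stopping the step-by-step change at the top of the subgame produces exactly the terms of the reach margin.

## 5 Reach Subgame Solving

Let $\sigma_2$ be a blueprint and let $\mathbb S$ be a set of disjoint subgames. In each $S\in\mathbb S$, player $P_2$ replaces the blueprint with a strategy $\sigma_2^S$. Let $\sigma_2'$ be the result of making all the replacements, and let $\sigma_2^{-S}$ be the result of making all except the one in $S$.

The *margin* of $I\in S_{top}$ is

$$M(I)=CBV^{\sigma_2}(I)-CBV^{\sigma_2^S}(I),$$

where in the second term $P_2$ follows the blueprint outside $S$. When solving $S$, he is given *lower bounds for gifts*. These are any numbers, which may depend on $S$, that satisfy

$$0\le\lfloor g(J,a)\rfloor\le g^{\sigma_2^{-S}}(J,a). \tag{1}$$

The *reach margin* of $I$ is

$$M_r(I)=M(I)+\sum_{J\cdot a\,\sqsubseteq\, I}\lfloor g(J,a)\rfloor. \tag{2}$$

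*Reach-Maxmargin solving* chooses $\sigma_2^S$ to maximize $\min_{I\in S_{top}}M_r(I)$.

Intuitively, $M_r(I)$ counts what $P_1$ gives up on the way to $I$ together with what the refinement takes from her on arrival. Many infosets may count the same gift. This is harmless because a single play enters $S$ through only one of them.

**Theorem 1** (Brown and Sandholm [2, Theorem 1]). *Suppose each $\sigma_2^S$, for $S\in\mathbb S$, is produced by Reach-Maxmargin solving with lower bounds for gifts. If $S\in\mathbb S$, $I_1\in S_{top}$ and $\pi_1^{BR(\sigma_2')}(I_1)>0$, then*

$$\mathit{exp}(\sigma_2')\ \le\ \mathit{exp}(\sigma_2^{-S})-\sum_{h\in I_1}\pi_{-1}^{\sigma_2}(h)\,M_r(I_1).$$

The best response in the statement may be randomized. The bound is attained in Coin Toss. With exact gifts, Reach-Maxmargin selects the uniform guess and both reach margins are $\frac12$. The Tails infoset has weight $\frac12$, and $V$ falls from $\frac12$ to $\frac14$.

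## 6 Estimates for Alternative Payoffs

Margins can also be measured against estimates $e(I)$ of the values under a better strategy. Maxmargin solving then maximizes $\min_{I\in S_{top}}\big(e(I)-CBV^{\sigma_2^S}(I)\big)$ in each subgame. The lemma behind Theorem 1 covers this case too, as Appendix B shows.

**Theorem 2.** *Let $\sigma_2^*$ be any strategy that agrees with $\sigma_2$ outside the subgames in $\mathbb S$. Suppose $|CBV^{\sigma_2^*}(I)-e(I)|\le\Delta$ for all $S\in\mathbb S$ and $I\in S_{top}$. Then Maxmargin solving with the estimates $e$ yields a strategy $\sigma_2'$ with $\mathit{exp}(\sigma_2')\le \mathit{exp}(\sigma_2^*)+2\Delta$.*

Taking $e=CBV^{\sigma_2}$ and a minimally exploitable $\sigma_2^*$ gives Theorem 2 of [2], without its assumption that there are no private actions.

## 7 Gifts from Terminal Actions

This section is not needed for Theorem 1. It concerns the particular gift values used in the experiments of [2]. Let $t(J)$ be the best value of an action at $J$ that ends the game immediately, or $-\infty$ if there is none. Those experiments use

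$$\ell(J,a)=\max\{0,\ t(J)-CBV^{\sigma_2}(J,a)\}$$

in place of $\lfloor g(J,a)\rfloor$.

These numbers can violate (1), because other subgames may spend part of a gift. Consider the variant of Coin Toss in [2] in which a second fair coin, tossed publicly after Play, selects one of two copies of the guessing subgame. Let Sell be terminal and let the blueprint guess uniformly. Then $\ell(\text{Heads},\text{Play})=\frac12$.

If $P_2$ guesses Heads with probability $q$ in one copy, and Tails otherwise, its reach margins are $2q-\frac12$ and $1-2q$. Reach-Maxmargin therefore chooses $q=\frac38$. Once that copy is solved, Play is worth $\frac18$ on Heads, and the true gift is only $\frac38$. Appendix C shows that the guarantee holds nevertheless.

**Proposition 1.** *Theorem 1 remains true when $\ell$ replaces $\lfloor g\rfloor$ in (2).*

## 8 Conclusion

We proved the Reach subgame-solving theorem by editing the opponent's strategy one decision at a time and then comparing the costs with the reach margin on each play. The same inequality gives the bound for estimated payoffs. It also extends the guarantee to gifts computed from terminal actions.

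# Appendix: Supplementary Material

## A Proof of Theorem 1

**Lemma 1.** *Let $\tau$ and $\rho$ be $P_2$ strategies that agree outside a subgame $S$, and let $\beta$ be a pure $P_1$ strategy. On a play of $\langle\beta,\rho\rangle$, let $X$ be the sum of the gifts $g^\tau$ of $P_1$'s moves outside $S$, plus $CBV^\tau(I)-CBV^\rho(I)$ if the play enters $S$ at $I$. Then*

$$V(\tau)-u(\beta,\rho)\ \ge\ \mathbb E[X].$$

*Proof.* Let $p(I)$ be the probability that $\langle\beta,\rho\rangle$ reaches $I$. We edit the profile $\langle CBR(\tau),\tau\rangle$, whose payoff is $V(\tau)$, until it becomes $\langle\beta,\rho\rangle$.

Go through the infosets $J$ outside $S$ at which $P_1$ acts, ancestors first, and set her action to $\beta(J)$. When we come to $J$, play before $J$ already follows $\langle\beta,\rho\rangle$, and play after $J$ still follows $\langle CBR(\tau),\tau\rangle$. So $J$ is reached with probability $p(J)$, and the edit changes its value from $CBV^\tau(J)$ to $CBV^\tau(J,\beta(J))$. The payoff falls by $p(J)\,g^\tau(J,\beta(J))$.

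Finally, switch both players to $\langle\beta,\rho\rangle$ inside $S$. Each $I\in S_{top}$ is reached with probability $p(I)$, and its value changes from $CBV^\tau(I)$ to at most $CBV^\rho(I)$. Adding up the changes,

$$V(\tau)-u(\beta,\rho)\ \ge\ \sum_{J\text{ outside }S}p(J)\,g^\tau(J,\beta(J))+\sum_{I\in S_{top}}p(I)\big(CBV^\tau(I)-CBV^\rho(I)\big)\ =\ \mathbb E[X].\qquad\blacksquare$$

*Proof of Theorem 1.* Draw all the actions of $BR(\sigma_2')$ independently in advance. Every pure strategy that can be drawn is a best response, since their payoffs average to the maximum. With probability $\pi_1^{BR(\sigma_2')}(I_1)>0$, the draw contains all the moves preceding $I_1$. Fix such a pure best response $\beta$, and apply Lemma 1 with $\tau=\sigma_2^{-S}$ and $\rho=\sigma_2'$.

The subgames are disjoint, so $P_2$ follows the blueprint on every path to $S_{top}$. Hence $I_1$ is reached with probability $\pi_{-1}^{\sigma_2}(I_1)$, and $CBV^\tau(I)-CBV^\rho(I)=M(I)$ for each $I\in S_{top}$.

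If a play avoids $S$, then $X$ is a sum of gifts, so $X\ge0$. If it enters $S$ at $I$, then $P_1$'s moves outside $S$ are exactly those summed over in (2), so $X\ge M_r(I)$ by (1). Moreover $M_r(I)\ge0$, because keeping the blueprint in $S$ makes every reach margin nonnegative and $\sigma_2^S$ maximizes the smallest one.

Thus $X\ge0$ on every play, and $X\ge M_r(I_1)$ on the plays through $I_1$. Therefore

$$\mathit{exp}(\sigma_2^{-S})-\mathit{exp}(\sigma_2')\ =\ V(\tau)-u(\beta,\rho)\ \ge\ \mathbb E[X]\ \ge\ \pi_{-1}^{\sigma_2}(I_1)\,M_r(I_1).\qquad\blacksquare$$

## B Proof of Theorem 2

*Proof.* The union $U$ of the subgames in $\mathbb S$ is a subgame, and $U_{top}$ is the union of their tops. In each $S$, playing $\sigma_2^*$ makes every margin at least $-\Delta$, so the Maxmargin solution does too. Hence, for all $I\in U_{top}$,

$$CBV^{\sigma_2'}(I)\le e(I)+\Delta\le CBV^{\sigma_2^*}(I)+2\Delta .$$

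Apply Lemma 1 to $U$ with $\tau=\sigma_2^*$, $\rho=\sigma_2'$ and a pure best response $\beta$ to $\sigma_2'$. Gifts are nonnegative, so $X\ge-2\Delta$ on every play. Thus $V(\sigma_2^*)-V(\sigma_2')\ge-2\Delta$. $\blacksquare$

## C Proof of Proposition 1

*Proof.* Choose $\beta$ as in the proof of Theorem 1, let $p$ denote reach probabilities under $\langle\beta,\sigma_2'\rangle$, and let $U$ be as in Appendix B. We have $0\le\ell\le g^{\sigma_2}$. As before, the reach margins in all the subgames are nonnegative.

Call an infoset $J$ outside $U$ an *exit* if $p(J)>0$, $\ell(J,\beta(J))>0$, and $\ell$ vanishes on all the moves preceding $J$. No play meets two exits. Let $\hat\beta$ agree with $\beta$, except that at each exit $J$ it takes a terminal action worth $t(J)$.

Fix an exit $J$, put $a=\beta(J)$, and let $v$ be the value of $J$ under $\langle\beta,\sigma_2'\rangle$. Consider the game in which chance starts play at $h\cdot a$, drawing $h\in J$ in proportion to $\pi_{-1}^{\sigma_2}(h)$. By perfect recall, $P_1$'s infosets after $J\cdot a$ and their values are the same as in the original game. Her best payoff against $\sigma_2$ in this game is $CBV^{\sigma_2}(J,a)$.

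Apply Lemma 1 in this game to the part of $U$ that it contains, with $\tau=\sigma_2$ and $\rho=\sigma_2'$. Adding $\ell(J,a)$ to both sides gives

$$t(J)-v\ \ge\ \mathbb E[\,\ell(J,a)+X\mid J\,].$$

The quantity $\ell(J,a)+X$ is nonnegative on plays that avoid $U$. On plays that enter $U$ at $I$ it is at least $M_r(I)\ge0$, because $\ell=0$ before $J$ and $\ell\le g^{\sigma_2}$ after it. Multiplying by $p(J)$ and summing over exits,

$$u(\hat\beta,\sigma_2')-u(\beta,\sigma_2')\ \ge\sum_{I\in S_{top}\text{ after an exit}}p(I)\,M_r(I). \tag{3}$$

The strategy $\hat\beta$ enters $S$ only at infosets $I$ that follow no exit, and it reaches each of them with probability $p(I)$. When $p(I)>0$, $\ell$ vanishes on the path to such an infoset, so $M(I)=M_r(I)$. Apply Lemma 1 to $S$ and $\hat\beta$ with $\tau=\sigma_2^{-S}$ and $\rho=\sigma_2'$. Dropping the nonnegative gifts gives

$$V(\sigma_2^{-S})-u(\hat\beta,\sigma_2')\ \ge\sum_{I\in S_{top}\text{ after no exit}}p(I)\,M_r(I). \tag{4}$$

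Add (3) and (4), and keep only the term for $I_1$. Since $u(\beta,\sigma_2')=V(\sigma_2')$ and $p(I_1)=\pi_{-1}^{\sigma_2}(I_1)$, this is the required bound. $\blacksquare$
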